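# Secure Source Coding with Side-information under an Arbitrary Key Leak of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-alphabet memoryless source is compressed for a receiver with side-information, using a shared key and a stochastic encoder. An eavesdropper sees the message, her own side-information, and an arbitrary function of the key alone, whose length the legitimate users do not know. We determine all profiles of equivocation rate against residual key rate that one code can guarantee at a given rate and distortion. They are the functions lying below an average of single-letter ramps, each of which is flat, rises with slope one, and is flat again. Consequently, if the optimal trade-off for a secret key has right slope strictly between zero and one at a positive key rate, a code that is optimal at that residual rate gains nothing from a better key. We also determine the optimal equivocation when only the Shannon entropy of the key given the leak is guaranteed.

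**Keywords—** Source coding, equivocation, side-information, key leakage, universal coding.

## 1 Introduction

We study a sender who describes a source $X^n$ to a receiver holding side-information (SI) $Y^n$. The two share a key. An eavesdropper intercepts the description and holds SI $Z^n$. She has also learned something about the key, and the legitimate users know neither what nor how much. We ask which levels of secrecy a single code can promise for all sizes of this leak at once.

An example shows the difficulty. Let the source and the key be $n$ fair bits each, and let the eavesdropper see a random half of the source bits. If nothing leaks, the one-time pad leaves her $n/2$ bits of uncertainty. But it also shows her half of the key, so about $n/2$ random parities of the key reveal everything. Alternatively, the sender can publish half of the source and pad the other half with a hash of the key. This keeps about $n/4$ bits against every leak of $n/2$ bits, but only $n/4$ bits when nothing leaks. Our results imply that no code has the advantages of both.

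### 1.1 Literature Review

Shannon's cipher system [2] was extended to lossy reconstruction by Yamamoto [3]. Secrecy obtained from SI was studied by Prabhakaran and Ramchandran [4] and by Villard and Piantanida [5], who used a two-layer description. Chia and Kittichokechai [6] encrypted the second layer with a key extracted from common SI.

The closest work is that of Ghourchian, Stavrou, Oechtering and Skoglund [1]. They found the rate-distortion-equivocation region with SI at the receiver and the eavesdropper and a perfectly secret key. Günlü et al. [7] treated a remote source with such a key. Two features of [1] prompted our question. Its proof handles a short key by publishing part of a long one. It also observes that the equivocation of its two-layer scheme stalls over a key-rate interval of length $[I(Z;U)-I(Y;U)]^+$, where $U$ is the first layer. This plateau leaves no trace in the optimal trade-off, because $U$ can be chosen anew for each key rate. That choice is unavailable when the amount of secret key is unknown.

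A leak of known size can be removed by privacy amplification [8]. Oohama and Santoso gave conditions for vanishing leakage under a rate-limited side channel on the key [9], and constructed ciphers that are universal over memoryless sources and keys [10]. Their eavesdropper has no SI about the source, and in that case the conflict studied here does not arise. McInnes and Pinkas [11] proved an impossibility result for weak keys when no other randomness is available. Our converse allows unlimited local randomness.

We borrow several ideas. The pad is a randomness conductor [12]. The attack by random parities is in the spirit of the random cipher of Shannon and Hellman [2], [13], and is analysed with Jensen's inequality as in [14]. The converse also uses spectrum slicing [15], concentration of an information density given the channel input [16], and single-letterization under a slightly changed source law [17].

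### 1.2 Contribution

Theorem 1 characterizes all achievable equivocation profiles, for every finite-alphabet memoryless source and every distortion measure, with no ordering between the two SIs. It contains the region of [1] as the case without a leak. Theorem 2 solves the problem in which only the conditional Shannon entropy of the key is guaranteed. To our knowledge, neither problem has been considered before.

We then decide exactly when one code is optimal for all leak sizes. For lossless coding, we show that the plateau of [1] reappears as a limitation of every fully secret code. We also evaluate an erasure example in closed form.

### 1.3 Organization

Section 2 gives the model, Section 3 the two theorems, and Section 4 their consequences. Section 5 concludes. The longer proofs are in the appendices.

### 1.4 Notation

Logarithms are binary, $[x]^+=\max\{x,0\}$, and $H_\infty(\pi)=-\log\max_k\pi(k)$ for a probability mass function (PMF) $\pi$. Arrows denote Markov chains. We use the standard fact that a nonnegative integer-valued random variable $N$ satisfies

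$$H(N)\le\log\big(e(\mathbb E N+1)\big).\tag{1}$$

## 2 Problem Statement

Let $(X^n,Y^n,Z^n)$ be i.i.d. with PMF $p(x,y,z)$, and let $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ be a distortion measure. All alphabets are finite. The key $K$ is uniform on $\{0,1\}^\kappa$, where $\kappa=\lfloor nR_0\rfloor$, and is independent of $(X^n,Y^n,Z^n)$.

**Definition 1 (Admissible codes).** A code consists of a stochastic encoder $(X^n,K)\mapsto M\in\mathcal M$ and a stochastic decoder $(M,K,Y^n)\mapsto\hat X^n$. A sequence of codes is $(R,D)$-admissible if

$$\limsup_{n\to\infty}\frac1n\log|\mathcal M|\le R,\qquad \limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\,d(X_i,\hat X_i)\le D .$$

Throughout, we fix $R_0$ and a pair $(R,D)$ for which such a sequence exists.

**Definition 2 (Leak).** A leak $S$ is the finite-valued output of a channel $p(s|k)$. The pair $(K,S)$ is independent of the sources and of the users' local randomness. The channel may depend on the code and is known to the eavesdropper. For $r\in[0,R_0]$, let $\mathcal S_n(r)$ be the set of leaks with at most $2^{\kappa-\lfloor nr\rfloor}$ values. We call $r$ the *residual key rate*.

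**Definition 3 (Achievable profile).** A function $\Delta:[0,R_0]\to\mathbb R$ is achievable if a single $(R,D)$-admissible sequence satisfies

$$\liminf_{n\to\infty}\ \inf_{S\in\mathcal S_n(r)}\frac1nH(X^n|M,Z^n,S)\ge\Delta(r)\qquad\text{for all }r\in[0,R_0].\tag{2}$$

**Definition 4 (Entropy-constrained leak).** For $r\in[0,R_0]$, replace $\mathcal S_n(r)$ in (2) by the set of all leaks with $H(K|S)\ge\lfloor nr\rfloor$. The supremum of the resulting left side over admissible sequences is denoted by $\Delta_{\mathrm H}(r)$.

Definition 4 thus measures the secrecy of the key in the same way as that of the source.

## 3 Main Results

A *test channel* $\theta$ is a choice of finite auxiliary random variables with

$$U\to W\to V\to X\to(Y,Z).$$

Its rate is $R_\theta=I(X;V|Y)$ and its distortion is $D_\theta=\min_{\hat x(\cdot,\cdot)}\mathbb E\,d(X,\hat x(Y,V))$. Put

$$\begin{aligned}
a_\theta&=H(X|Z,W)-I(X;V|Y,W),\\
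b_\theta&=H(X|Z,U)-I(X;V|Y,U),\\
c_\theta&=H(X|Z,U).
\end{aligned}$$

Both $a_\theta$ and $b_\theta$ are at most $c_\theta$. The *ramp* of $\theta$ is

$$\Delta_\theta(r)=\max\{a_\theta,\min\{b_\theta+r,c_\theta\}\}=\min\{c_\theta,\max\{a_\theta,b_\theta+r\}\}.\tag{3}$$

It is nondecreasing and 1-Lipschitz in $r$.

Let $\nu=|\mathcal X|+5$. Let $\Theta_R$ be the compact set of test channels with $R_\theta\le R$ in which $U,W,V$ have alphabets of sizes $\nu,\nu^2,\nu^3$. Larger alphabets give nothing new (Appendix A.3). Let $\mathcal P(R,D)$ be the set of probability measures $\mu$ on $\Theta_R$ with $\int D_\theta\,d\mu\le D$, and write

$$\Delta_\mu(r)=\int\Delta_\theta(r)\,d\mu(\theta).$$

**Theorem 1.** *A profile $\Delta$ is achievable if and only if there is $\mu\in\mathcal P(R,D)$ such that*

$$\Delta(r)\le\Delta_\mu(r)\qquad\text{for all }r\in[0,R_0].$$

*The converse holds even if the leaks are restricted to linear functions of the key.*

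*Proof.* See Appendix A. ∎

The code has three layers. The layer $U$ is sent openly, and the layers $W$ and $V$ are encrypted together with a hash of the key. The variable $W$ sets the equivocation that remains once the key is broken.

The encoder draws one $\theta\sim\mu$ for the whole block. This differs from time-sharing within the block, which only produces another single ramp. Corollary 4 shows that the random choice is necessary.

**Theorem 2.** *Let $\breve\Delta_\mu$ be the lower convex envelope of $\Delta_\mu$ on $[0,R_0]$. Then*

$$\Delta_{\mathrm H}(r)=\max_{\mu\in\mathcal P(R,D)}\breve\Delta_\mu(r).$$

*Proof.* See Appendix B. ∎

## 4 Special Cases

The benchmark is the optimal equivocation with a perfectly secret key of rate $r\ge0$. By [1, Theorem 1], it is

$$\Delta^*(r)=\max_{\theta:\,R_\theta\le R,\ D_\theta\le D}\ \min\{b_\theta+r,\,c_\theta\}.\tag{4}$$

The properties of $\Delta^*$ that we need are collected in Lemma 1 at the end of this section.

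**Corollary 1 (Known leak size).** *For each $r\in[0,R_0]$, the largest value of $\Delta(r)$ over achievable profiles is $\Delta^*(r)$.*

*Proof.* Lemma 1 gives $\Delta_\mu\le\Delta^*$. A point mass at a maximizer in (4) attains equality at $r$. ∎

**Corollary 2 (Optimality at several leak sizes).**

1. *Let $0<r_1<R_0$, and suppose that the right derivative $\lambda$ of $\Delta^*$ at $r_1$ lies in $(0,1)$. Then every achievable profile with $\Delta(r_1)=\Delta^*(r_1)$ satisfies $\Delta(r)\le\Delta^*(r_1)$ for all $r\in[0,R_0]$.*
2. *The profile $\Delta^*$ is achievable if and only if*
$$\Delta^*(r)=\min\{\Delta^*(0)+r,\ H(X|Z)\}\qquad\text{on }[0,R_0].\tag{5}$$

*Proof.* For part 1, take $\mu$ with $\Delta\le\Delta_\mu$. Then $\Delta_\mu(r_1)=\Delta^*(r_1)$.

On $[0,\infty)$, the function $f_\theta(s)=\Delta_\theta(s)-\lambda s$ has successive slopes $-\lambda$, $1-\lambda$ and $-\lambda$, where the first two pieces may be empty. Its maximizers therefore belong to $\{0,c_\theta-b_\theta\}$. Let $s_\theta$ be the least maximizer and $\bar s=\int s_\theta\,d\mu$. Then

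$$\int f_\theta(s_\theta)\,d\mu\overset{(a)}\le\Delta^*(\bar s)-\lambda\bar s\overset{(b)}\le\Delta^*(r_1)-\lambda r_1=\int f_\theta(r_1)\,d\mu,$$

where (a) is Lemma 1 and (b) is concavity. Hence $r_1$ maximizes $f_\theta$ for almost every $\theta$. Since $r_1>0$, this forces $r_1=c_\theta-b_\theta$. Almost every ramp has thus reached its top at $r_1$, which proves part 1.

If $\Delta^*$ is achievable, part 1 shows that its right derivative is $0$ or $1$ throughout $(0,R_0)$. Where the derivative is $0$, the concave function $\Delta^*$ has reached its maximum $H(X|Z)$. This gives (5).

Conversely, assume (5), and let $\theta$ attain (4) at $r=\min\{R_0,H(X|Z)-\Delta^*(0)\}$. Then $b_\theta\ge\Delta^*(0)$ and $c_\theta\ge\Delta^*(R_0)$, so $\Delta_\theta\ge\Delta^*$ on $[0,R_0]$. ∎

**Remark 1.** The Markov chain gives $b_\theta=H(X|Z)-R_\theta+I(Z;U)-I(Y;U)$; see [1, Lemma 1]. If $Y$ is less noisy than $Z$, a constant $U$ maximizes both $b_\theta$ and $c_\theta$, so (5) holds. This includes an eavesdropper without SI.

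For the next case, let $\Lambda$ be the Gács–Körner common part of $X$ and $Z$ [18]. It is the connected component containing $(X,Z)$ in the bipartite graph with edges $\{(x,z):p(x,z)>0\}$. Define

$$\Gamma=\max_{p(w|x)}\big[I(Z;W|\Lambda)-I(Y;W|\Lambda)\big].$$

**Corollary 3 (Lossless reconstruction with full secrecy).** *Let $d$ be the Hamming distortion, $D=0$, $R\ge H(X|Y)$ and $R_0\ge H(X|Y,\Lambda)$. Among the achievable profiles with $\Delta(R_0)=H(X|Z)$, there is a largest one, namely*

$$\Delta(r)=\min\big\{H(X|Z),\ \Delta^*(0)+[r-\Gamma]^+\big\}.\tag{6}$$

*Proof.* If $D_\theta=0$, then $H(X|Y,V)=0$. The choice $V=(W,X)$ is always feasible. Therefore

$$\Delta^*(0)=\max_{p(w|x)}\big[H(X|Z,W)-H(X|Y,W)\big].$$

Adjoining $\Lambda$ to $W$ preserves the first entropy and cannot increase the second. So some maximizer $W^*$ contains $\Lambda$. Expanding both entropies conditionally on $\Lambda$ gives

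$$\Delta^*(0)=H(X|Z)-H(X|Y,\Lambda)+\Gamma .$$

The test channel $(U,W,V)=(\Lambda,W^*,(W^*,X))$ then has the ramp (6), which equals $H(X|Z)$ at $R_0$.

Conversely, suppose that $\Delta_\mu(R_0)=H(X|Z)$. Almost every $\theta$ has $D_\theta=0$, and hence $a_\theta\le\Delta^*(0)$. Almost every $\theta$ also has $c_\theta=H(X|Z)$, that is, $I(X;U|Z)=0$. Then $p(u|x)=p(u|z)$ whenever $p(x,z)>0$, so $p(u|x)$ depends only on $\Lambda$. It follows that

$$H(X|Y,U)\ge H(X|Y,U,\Lambda)=H(X|Y,\Lambda).$$

Thus $b_\theta\le\Delta^*(0)-\Gamma$, and $\Delta_\theta$ lies below (6). ∎

When $\Lambda$ is constant, $\Gamma$ is the largest value of the plateau length in [1]. Every fully secret lossless code therefore wastes the first $\Gamma$ bits per symbol of residual key.

**Corollary 4 (Erased SI at the eavesdropper).** *Let $X$ be a fair bit and $Y$ be constant. Let $Z$ be the output of an erasure channel that shows $X$ with probability $q\in(0,1)$. Take Hamming distortion, $D=0$ and $R=R_0=1$. Then $\Delta^*(r)=(1-q)r$ on $[0,1]$, whereas*

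$$\Delta_{\mathrm H}(r)=\max_{j=1,2,\dots}\frac{r-q^j}{j},\qquad 0<r\le1.\tag{7}$$

*Moreover, for each integer $j\ge1$, the largest $\gamma$ such that some achievable profile satisfies $\Delta\ge\gamma\Delta^*$ on $[q^j,1]$ is*

$$\gamma_j=\frac1{1+j(1-q)}.\tag{8}$$

*Proof.* Put $t=H(X|U)$, which can take any value in $[0,1]$. Then $c_\theta=(1-q)t$ and $b_\theta=-qt$, which gives $\Delta^*$. Also $a_\theta=-qH(X|W)\le0$, with equality for $W=V=(U,X)$. So it suffices to mix the ramps

$$\Delta_t(r)=\min\{r,t\}-\min\{r,qt\}.$$

For $j\ge0$, let $\rho_j$ take values in $\{1,q,\dots,q^j\}$ with $\Pr\{\rho_j\ge q^i\}=q^{j-i}$ for $0\le i\le j$. Test distributions of this kind are familiar from online search [19]. The mean of $\rho_j$ is $m_j=q^j(1+j(1-q))$, which decreases from $1$ to $0$.

The function $t\mapsto\mathbb E\Delta_t(\rho_j)$ is affine between consecutive powers of $q$. At $t=q^i$ it equals $(1-q)q^i\Pr\{\rho_j\ge q^i\}$. Hence every $\mu$ satisfies

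$$\mathbb E\Delta_\mu(\rho_j)\le(1-q)q^j.\tag{9}$$

The line $(r-q^j)/j$ passes through $(m_j,(1-q)q^j)$ and $(m_{j-1},(1-q)q^{j-1})$. Mixing $\rho_j$ and $\rho_{j-1}$ shows that this line bounds $\breve\Delta_\mu$ from above on $[m_j,m_{j-1}]$. On the other hand, choosing $t$ uniformly from $\{1,q,\dots,q^{j-1}\}$ gives the convex profile $[r-q^j]^+/j$. Theorem 2 now yields (7).

If $\Delta_\mu\ge\gamma\Delta^*$ on $[q^j,1]$, then (9) gives $\gamma m_j\le q^j$, that is, $\gamma\le\gamma_j$. For equality, put mass $\gamma_j$ on $t=q^j$ and mass $(1-q)\gamma_j$ on each of $1,q,\dots,q^{j-1}$. The resulting profile equals $\gamma_j(1-q)r$ on $[q^j,1]$. ∎

Since $\gamma_j\to0$, no code guarantees a positive fraction of $\Delta^*$ at all residual rates in this example.

For $q=r=1/2$, a secret key gives equivocation $1/4$, while $\Delta_{\mathrm H}=1/8$. Under the same entropy constraint, a single ramp gives at most

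$$\max_{0\le t\le 1}\frac{t(1-t)}{2(2-t)}=\frac{3-2\sqrt2}{2}\approx0.086,$$

and every fully secret code gives $0$.

**Lemma 1.** *The function $\Delta^*$ is concave, nondecreasing and 1-Lipschitz, and it equals $H(X|Z)$ for $r\ge R$. For every $\mu\in\mathcal P(R,D)$ and every bounded measurable $s_\theta\ge0$,*

$$\int\Delta_\theta(s_\theta)\,d\mu\le\Delta^*\Big(\int s_\theta\,d\mu\Big).$$

*Proof.* See Appendix C. ∎

## 5 Conclusions

We have characterized the equivocation that one code can guarantee against arbitrary key leaks of all sizes. A leak of known size costs only its length. Ignorance of the size has an additional cost exactly when (5) fails.

Two variants lie outside these results. Our achievability proof does not cover a leak chosen after the message is seen. Our converse does not cover leaks restricted to individual key bits.

## Appendix A: Proof of Theorem 1

### A.1 Achievability

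Fix $\mu\in\mathcal P(R,D)$. We construct an admissible sequence and $\delta_n\to0$ with the following property. If the key has any PMF $\pi$ and is independent of the sources and the local randomness, then

$$\frac1nH(X^n|M,Z^n)\ge\Delta_\mu\big(H_\infty(\pi)/n\big)-\delta_n.\tag{10}$$

In Steps 1–3, $\theta$ and $\epsilon>0$ are fixed and $n$ is large.

**Step 1: A three-layer description.** We claim that there are bit strings $M_1,M_2,M_3$, all functions of $X^n$, with lengths

$$L_1\le n(I(X;U|Y)+\epsilon),\quad L_2\le n(I(X;W|Y,U)+\epsilon),\quad L_3\le n(I(X;V|Y,W)+\epsilon),$$

from which the receiver attains distortion at most $D_\theta+\epsilon$, and which satisfy

$$\begin{aligned}H(X^n|M_1,Z^n)&\ge n(H(X|Z,U)-\epsilon),\\ H(X^n|M_1,M_2,Z^n)&\ge n(H(X|Z,W)-\epsilon).\end{aligned}\tag{11}$$

This is the scheme of [5] with one more layer. Put $\eta=\epsilon/5$. Draw a superposition codebook $u^n(j_1)$, $w^n(j_1,j_2)$, $v^n(j_1,j_2,j_3)$ with layer rates $I(X;U)+\eta$, $I(X;W|U)+\eta$ and $I(X;V|U,W)+\eta$. The encoder successively selects indices $J_1,J_2,J_3$ whose codewords are jointly typical with $X^n$.

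Bin the three indices randomly at rates $I(X;U|Y)+2\eta$, $I(X;W|Y,U)+2\eta$ and $I(X;V|Y,W)+2\eta$. Let $M_1,M_2,M_3$ be the bin labels. The rates within the bins are $I(Y;U)-\eta$, $I(Y;W|U)-\eta$ and $I(Y;V|U,W)-\eta$.

Take the typicality parameters small enough. By the covering, conditional typicality and packing lemmas [20, Chs. 2–3], with probability tending to one the selected codewords are jointly typical with $(X^n,Y^n,Z^n)$ and the receiver decodes them in turn. Fix codebooks and binnings with this property. The distortion bound follows from joint typicality.

Counting conditionally typical sequences gives $H(Z^n|J_1,J_2)\le n(H(Z|W)+\eta)$. Since the indices are functions of $X^n$,

$$\begin{aligned}
H(X^n|J_1,J_2,Z^n)&=nH(X,Z)-H(J_1,J_2)-H(Z^n|J_1,J_2)\\
&\ge n\big(H(X,Z)-I(X;W)-H(Z|W)-4\eta\big)\\
&=n\big(H(X|Z,W)-4\eta\big),
\end{aligned}$$

where the last line uses $I(X;W)=I(X,Z;W)$. The same calculation applies to $J_1$ and $U$. The bin labels are functions of the indices, so (11) follows.

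By the chain rule, $L_1+L_2+L_3\le n(R_\theta+3\epsilon)$, and

$$L:=L_2+L_3\le n(I(X;V|Y,U)+2\epsilon)=n(c_\theta-b_\theta+2\epsilon).\tag{12}$$

**Step 2: One pad for all key distributions.** Let $B$ be uniform on $\{1,\dots,n^4\}$ and independent of everything else. We claim that there is a function $F(k,\beta)\in\{0,1\}^L$ such that, for every key PMF $\pi$,

$$H(F(K,B)|B)\ge\min\{L,H_\infty(\pi)\}-5\log n.\tag{13}$$

Choose all values of $F$ independently and uniformly. Fix an integer $j$ with $4\log n\le j\le\min\{\kappa,L\}$ and a set $\mathcal A$ of $2^j$ keys. For each seed $\beta$, fix a set $\mathcal E_\beta$ of at most $2^j/n^4$ strings.

The $n^42^j$ events $\{F(k,\beta)\in\mathcal E_\beta\}$ with $k\in\mathcal A$ are independent, and each has probability at most $1/n$. By Hoeffding's inequality, more than a fraction $2/n$ of them occur with probability at most $\exp(-2n^22^j)$. There are at most $2^{(\kappa+L+1)2^j}$ choices of $\mathcal A$ and $(\mathcal E_\beta)$. Since $\kappa+L=O(n)$, a union bound gives an $F$ for which the fraction is at most $2/n$ for every $j$ and every such choice.

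Suppose that $K$ is uniform on $\mathcal A$. Let $\mathcal E_\beta$ consist of the strings that $F(K,\beta)$ takes with probability at least $n^42^{-j}$. There are at most $2^j/n^4$ of them, so

$$H(F(K,B)|B)\ge(1-2/n)(j-4\log n)\ge j-4\log n-2R_0 .$$

For a general $\pi$, put $j=\min\{L,\lfloor H_\infty(\pi)\rfloor\}$. If $j<4\log n$, then (13) is trivial. Otherwise $\pi$ is a convex combination of uniform PMFs on sets of size $2^j$, because these are the vertices of the polytope of PMFs bounded by $2^{-j}$. Concavity of entropy gives (13).

**Step 3: Attaining one ramp.** The encoder draws $B$ and sends

$$M=(B,M_1,C),\qquad C=(M_2,M_3)\oplus F(K,B).$$

The rate is at most $R_\theta+4\epsilon$, and the receiver can remove the pad. Giving the key to the eavesdropper shows that

$$H(X^n|M,Z^n)\ge H(X^n|M_1,M_2,Z^n)-L_3\ge n(a_\theta-2\epsilon).$$

Moreover, by (13),

$$I(X^n;C|B,M_1,Z^n)\le L-H(F(K,B)|B)\le[L-H_\infty(\pi)]^++5\log n .$$

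Together with (11) and (12), this gives

$$H(X^n|M,Z^n)\ge n\big(\min\{c_\theta,\ b_\theta+H_\infty(\pi)/n\}-4\epsilon\big).$$

The equivocation rate is therefore at least $\Delta_\theta(H_\infty(\pi)/n)-4\epsilon$, uniformly in $\pi$.

**Step 4: Mixing.** Partition $\Theta_R$ into finitely many Borel cells on each of which $a_\theta,b_\theta,c_\theta,D_\theta$ vary by at most $\epsilon$. The encoder draws a cell according to $\mu$, announces it, and uses the code of a fixed test channel in that cell. The announcement costs $O(1)$ bits, and the distortion and the equivocation are averaged over the cells. Letting $\epsilon$ tend to zero slowly with $n$ gives an admissible sequence satisfying (10).

**Step 5: Leaks.** Now let $K$ be uniform and $S\in\mathcal S_n(r)$. The values $s$ with $p(s)<2^{\lfloor nr\rfloor-\kappa}/n$ have total probability at most $1/n$. For every other $s$,

$$p(k|s)\le2^{-\kappa}/p(s)\le n2^{-\lfloor nr\rfloor}.$$

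Apply (10) to $\pi=p(\cdot|s)$ and average over $s$. The result is $\frac1nH(X^n|M,Z^n,S)\ge\Delta_\mu(r)-o(1)$, uniformly in $S$. ∎

### A.2 Converse

Fix an admissible sequence. We find one $\mu\in\mathcal P(R,D)$ and one subsequence of block lengths with the following property. For every $r\in[0,R_0]$ there are binary matrices $G_{n,r}$ with $\kappa-\lfloor nr\rfloor$ rows such that, along the subsequence,

$$\limsup\frac1nH(X^n|M,Z^n,G_{n,r}K)\le\Delta_\mu(r).\tag{14}$$

The idea is to split the code into parts on which the eavesdropper's uncertainty about the key is nearly constant. The splitting must depend only on $(X^n,K,M)$, so that the SI channel remains memoryless on each part.

**Step 1: Splitting the code.** Obtain $\tilde Z^n$ by replacing each $Z_i$, independently with probability $1/n$, by a uniform letter of $\mathcal Z$. Put $O=(M,\tilde Z^n)$. By data processing, every leak satisfies

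$$H(X^n|M,Z^n,S)\le H(X^n|O,S).\tag{15}$$

Let $h=-\log p(K|O)$. We have $p(\tilde z|x)\ge1/(n|\mathcal Z|)$ and

$$p(k,m,\tilde z^n)=\sum_{x^n}p(x^n,k,m)\prod_ip(\tilde z_i|x_i).$$

Changing one $\tilde z_i$ thus changes $p(k,m,\tilde z^n)$, and likewise $p(m,\tilde z^n)$, by a factor of at most $n|\mathcal Z|$. So it changes $h$ by at most $2\log(n|\mathcal Z|)$.

A function of $n$ independent variables that changes by at most $\omega$ when one variable changes has variance at most $n\omega^2/4$ [21, Corollary 3.2]. Given $(X^n,K,M)$, the $\tilde Z_i$ are independent. Define

$$T=\big\lceil\mathbb E[h\,|\,X^n,K,M]\big\rceil .$$

The variance bound, together with (1) and $\mathbb ET\le\kappa+1$, gives

$$\mathbb E|h-T|\le\sigma_n:=1+\sqrt n\log(n|\mathcal Z|),\qquad H(T)\le\tau_n:=\log(e(\kappa+2)).$$

A subscript $t$ will denote conditioning on $T=t$. Put $g_t=H_t(K|O)$ and $\bar h_t=\mathbb E[h|T=t]$. Gibbs' inequality gives $\bar h_t\ge g_t$, and

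$$\mathbb E[\bar h_T-g_T]=I(K;T|O)\le\tau_n .$$

Jensen's inequality gives $\mathbb E|\bar h_T-T|\le\sigma_n$. Consequently,

$$\mathbb E|h-g_T|\le2\sigma_n+\tau_n.\tag{16}$$

**Step 2: Leaking parities.** Put $\ell=\kappa-\lfloor nr\rfloor$, and let $G$ be an independent uniform $\ell\times\kappa$ binary matrix. Then

$$\begin{aligned}
H(K|O,G,GK)&=\mathbb E\log\frac{\sum_{k':\,Gk'=GK}p(k'|O)}{p(K|O)}\\
&\overset{(a)}\le\mathbb E\log\big(1+2^{h-\ell}\big)\le1+\mathbb E[h-\ell]^+\\
&\overset{(b)}\le\mathbb E[g_T-\ell]^++1+2\sigma_n+\tau_n .
\end{aligned}$$

Here (a) is Jensen's inequality over $G$, using that two distinct keys collide with probability $2^{-\ell}$, and (b) is (16). Fix a matrix $G_{n,r}$ that attains this bound, and let $S=G_{n,r}K$.

Put $\xi_t=H_t(K|O,S)-[g_t-\ell]^+$. It is nonnegative because $S$ has $\ell$ bits. Since conditioning on $T$ cannot increase entropy, $\mathbb E\xi_T\le1+2\sigma_n+\tau_n$.

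The entropy $H_t(X^n|O,S)$ is at most $H_t(X^n|O)$. It is also at most $H_t(X^n|O,K)+H_t(K|O,S)$. As $H_t(X^n|O,K)+g_t=H_t(X^n,K|O)$, we obtain

$$H_t(X^n|O,S)\le\min\Big\{H_t(X^n|O),\ \max\big\{H_t(X^n|O,K),\ H_t(X^n,K|O)-\ell\big\}\Big\}+\xi_t.\tag{17}$$

**Step 3: Single-letterization.** Given $T=t$, the source need not be i.i.d. or independent of the key. However, given $(X^n,K,M)$, the triples $(Y_i,Z_i,\tilde Z_i)$ are still produced from the $X_i$ by the same memoryless channel. This is all that the present step uses.

Let $Q$ be independent and uniform on $\{1,\dots,n\}$. Write $(X,Y,Z,\tilde Z)=(X_Q,Y_Q,Z_Q,\tilde Z_Q)$ and set

$$U=(Q,M,Y_{Q+1}^n,\tilde Z^{Q-1}),\qquad W=(U,K),\qquad V=(W,X^{Q-1},Y^{Q-1}).$$

The choices of $U$ and $V$ follow [1]. Given $T=t$, we have $U\to W\to V\to X\to(Y,Z,\tilde Z)$. This defines a test channel $\theta_t$, except that $X$ has a PMF $p_t$ which may differ from $p(x)$. Note that $\theta_t$ does not depend on $r$. Let $\tilde a_t,\tilde b_t,\tilde c_t$ be its three parameters computed with $\tilde Z$ in place of $Z$.

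First, $\tilde Z^{i-1}$ is independent of $(X_i,Y_i^n,K,M)$ given $(X^{i-1},Y^{i-1})$. Hence

$$H_t(X^n|K,M,Y^n)=\sum_iH_t(X_i|K,M,Y^n,X^{i-1},\tilde Z^{i-1})=nH_t(X|Y,V).\tag{18}$$

Second, $Y_{i+1}^n$ is independent of $(X_i,\tilde Z^i,M)$ given $(X_{i+1}^n,\tilde Z_{i+1}^n)$. Hence

$$H_t(X^n|O)=\sum_iH_t(X_i|M,\tilde Z^n,X_{i+1}^n,Y_{i+1}^n)\le n\tilde c_t.\tag{19}$$

Third, telescoping gives

$$\begin{aligned}
H_t(Y^n|M)-H_t(\tilde Z^n|M)&=\sum_i\big[H_t(\tilde Z^{i-1},Y_i^n|M)-H_t(\tilde Z^{i},Y_{i+1}^n|M)\big]\\
&=n\big[H_t(Y|U)-H_t(\tilde Z|U)\big].
\end{aligned}$$

Also $H_t(Y^n|X^n,M)=nH_t(Y|X,U)$, and likewise for $\tilde Z$. Subtracting yields

$$H_t(X^n|M,\tilde Z^n)-H_t(X^n|M,Y^n)=n\big[H_t(X|\tilde Z,U)-H_t(X|Y,U)\big].\tag{20}$$

The same identity holds with $(M,K)$ and $W$ in place of $M$ and $U$. Adding (18) to that version gives

$$H_t(X^n|O,K)=n\tilde a_t.\tag{21}$$

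Finally,

$$\begin{aligned}
H_t(X^n,K|O)&\overset{(a)}=H_t(X^n,K|M,Y^n)+H_t(X^n|M,\tilde Z^n)-H_t(X^n|M,Y^n)\\
&\overset{(b)}\le\kappa+n\tilde b_t,
\end{aligned}\tag{22}$$

where (a) uses $K\to(X^n,M)\to(Y^n,\tilde Z^n)$, and (b) uses $H_t(K|M,Y^n)\le\kappa$, (18) and (20).

Each of $\tilde a_t,\tilde b_t,\tilde c_t$ exceeds its counterpart for $Z$ by at most $H_t(Z|\tilde Z)$. Since $\Pr\{Z\ne\tilde Z|T=t\}\le1/n$, Fano's inequality makes this $o(1)$ uniformly in $t$.

Substitute (19), (21) and (22) into (17) and average over $t$. Removing $T$ from the conditioning costs at most $\tau_n$. With (3) and (15), we get

$$\frac1nH(X^n|M,Z^n,G_{n,r}K)\le\mathbb E\,\Delta_{\theta_T}(r)+o(1).\tag{23}$$

**Step 4: Source law, rate and distortion.** Since the original source is i.i.d.,

$$\mathbb E\,D_{\mathrm{KL}}(p_T\|p)=I(X_Q;T)\le\frac1nI(X^n;T)\le\frac{\tau_n}n.\tag{24}$$

Put $\chi_t=H_t(X|Y)-\frac1nH_t(X^n|K,Y^n)$, which is nonnegative by the chain rule. We have $H(X_Q|Y_Q,T)\le H(X_1|Y_1)$ and $H(X^n|K,Y^n,T)\ge nH(X_1|Y_1)-\tau_n$. Hence $\mathbb E\chi_T\le\tau_n/n$. By (18),

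$$R_{\theta_t}=\chi_t+\frac1nI_t(X^n;M|K,Y^n)\le\chi_t+\frac1n\log|\mathcal M|.$$

The pair $(Y,V)$ determines $Q$ and all the inputs of the decoder, so $D_{\theta_t}\le\mathbb E[d(X_Q,\hat X_Q)|T=t]$. Therefore

$$\mathbb E[R_{\theta_T}-R]^+\to0,\qquad\limsup\mathbb ED_{\theta_T}\le D.\tag{25}$$

**Step 5: The limit.** By Appendix A.3, we may take each $\theta_t$ in the compact set of test channels with alphabet sizes $\nu,\nu^2,\nu^3$ and an arbitrary PMF of $X$. All the parameters of a test channel are continuous on this set.

Along a subsequence, the law of $\theta_T$ converges weakly to some $\mu$. By (24) and Pinsker's inequality, $\mu$-almost every test channel has source PMF $p(x)$. By (25), $\mu\in\mathcal P(R,D)$. Taking the limit in (23) gives (14) for every $r$, and hence the converse. ∎

### A.3 Cardinality bounds

Consider any finite test channel, with any PMF of $X$. Represent it as a tree whose successive edges carry the probabilities $p(u)$, $p(w|u)$ and $p(v|w)$. Label each node with the conditional PMF of $X$ at that node. The parameters $R_\theta,D_\theta,a_\theta,b_\theta,c_\theta$ are determined by the PMF of $X$ and five averages of functions of the labels:

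- $H(X|Y,V)$ and $D_\theta$, over the leaves;
- $H(X|Z,W)-H(X|Y,W)$, over the middle nodes;
- $H(X|Z,U)$ and $H(X|Y,U)$, over the top nodes.

Apply Carathéodory's theorem from the bottom up. At each middle node, reweight the children so that at most $|\mathcal X|+2$ remain, preserving the node's label and its two leaf averages. At each top node, keep at most $|\mathcal X|+3$ children, preserving its label and three averages. At the root, keep at most $|\mathcal X|+5$ children, preserving the PMF of $X$ and all five averages.

Name each node by its path from the root. Then $U$ is a function of $W$ and $W$ is a function of $V$, so the Markov chain holds. The alphabet sizes are at most $\nu,\nu^2,\nu^3$. ∎

## Appendix B: Proof of Theorem 2

Recall that $\breve\Delta_\mu(r)$ is the minimum of $\mathbb E\Delta_\mu(\rho)$ over random variables $\rho\in[0,R_0]$ with mean $r$, and that two values of $\rho$ suffice. As an infimum of weakly continuous functions of $\mu$, it is upper semicontinuous. It therefore attains its maximum on the compact set $\mathcal P(R,D)$.

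*Achievability.* Use the codes satisfying (10), and let $H(K|S)\ge\lfloor nr\rfloor$. Put $N=\lfloor-\log p(K|S)\rfloor$. Then $H(K|S)-1\le\mathbb EN\le\kappa$, so $H(N)=O(\log n)$ by (1).

Given $(S,N)=(s,j)$, every key has probability at most $2^{-j}/p(j|s)$. Let $n\rho(s,j)$ be the min-entropy of this conditional PMF. Then $\rho\in[0,R_0]$ and

$$n\,\mathbb E\rho(S,N)\ge\mathbb EN-H(N|S)\ge nr-O(\log n).$$

Applying (10) for each $(s,j)$ gives

$$\frac1nH(X^n|M,Z^n,S)\ge\frac1nH(X^n|M,Z^n,S,N)\ge\mathbb E\Delta_\mu(\rho)-\delta_n\ge\breve\Delta_\mu(r)-o(1),$$

uniformly in $S$. For the last inequality, raise or lower $\rho$ within $[0,R_0]$ until its mean is $r$, and use that $\Delta_\mu$ is nondecreasing and 1-Lipschitz.

*Converse.* Given an admissible sequence, take $\mu$ and the subsequence from (14). Choose $r_1\le r\le r_2$ in $[0,R_0]$ and $\alpha\in[0,1]$ with

$$\alpha r_1+(1-\alpha)r_2=r,\qquad\alpha\Delta_\mu(r_1)+(1-\alpha)\Delta_\mu(r_2)=\breve\Delta_\mu(r).$$

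Choose $\alpha_n\to\alpha$ in $[0,1]$ with $\alpha_n\lfloor nr_1\rfloor+(1-\alpha_n)\lfloor nr_2\rfloor=\lfloor nr\rfloor$. Using an independent coin, let $S=(1,G_{n,r_1}K)$ with probability $\alpha_n$, and $S=(2,G_{n,r_2}K)$ otherwise. Then $H(K|S)\ge\lfloor nr\rfloor$. By (14), the equivocation rate along the subsequence is at most $\breve\Delta_\mu(r)+o(1)$. ∎

## Appendix C: Proof of Lemma 1

Let $\mathcal C$ be the set of vectors $(R_\theta,D_\theta,b_\theta,c_\theta)$ over all test channels. It is compact by Appendix A.3. It is convex because adjoining an independent time-sharing variable to $U,W,V$ averages all four coordinates. By (4), $\Delta^*$ is therefore concave, nondecreasing and 1-Lipschitz.

Always $c_\theta\le H(X|Z)$. A constant $U$ gives $c_\theta=H(X|Z)$ and $b_\theta=H(X|Z)-R_\theta$. Hence $\Delta^*(r)=H(X|Z)$ for $r\ge R$.

Replacing $U$ by $W$ shows that $(R_\theta,D_\theta,a_\theta,H(X|Z,W))\in\mathcal C$. Define

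$$(b'_\theta,c'_\theta)=\begin{cases}(a_\theta,\ H(X|Z,W))&\text{if }\Delta_\theta(s_\theta)=a_\theta,\\ (b_\theta,\ c_\theta)&\text{otherwise.}\end{cases}$$

In both cases $\Delta_\theta(s_\theta)\le\min\{b'_\theta+s_\theta,c'_\theta\}$. The $\mu$-average of $(R_\theta,D_\theta,b'_\theta,c'_\theta)$ lies in $\mathcal C$ and is feasible in (4). Thus

$$\int\Delta_\theta(s_\theta)\,d\mu\le\min\Big\{\int b'_\theta\,d\mu+\int s_\theta\,d\mu,\ \int c'_\theta\,d\mu\Big\}\le\Delta^*\Big(\int s_\theta\,d\mu\Big).\qquad∎$$
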